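\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\title{Sharp Limits to the Uniqueness of the Maximum Likelihood Estimator in the Linkage Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\noindent Highlights
\begin{itemize}
\item For two populations and known admixture time, the likelihood of the ancestry has only real zeros, even for unphased data.
\item For three populations, or for unknown admixture time, a data set can have any number of maximum likelihood estimates.
\item If the number of populations is part of the input, it is NP-hard to carry out the likelihood ratio test of the Admixture Model against the Linkage Model.
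\end{itemize}

\maketitle

\begin{abstract}
The Linkage Model is a Hidden Markov Model for the genome of an individual with ancestry $q$ from $K$ populations and admixture time $r$. For known allele frequencies, \cite{heinzel} obtained asymptotic uniqueness of the maximum likelihood estimator (MLE). We determine when uniqueness holds for every finite data set.

For $K=2$ and known $r>0$, we prove that the likelihood is a polynomial in $q_1$ with only real zeros, for any marker map and any ploidy, phased or unphased. The MLE is then unique as soon as one marker is informative. Neither condition can be dropped. For $K\ge3$ and known $r\in(0,\infty)$, we construct data with at most $9KJ$ markers and exactly $J^{\lfloor (K-1)/2\rfloor}$ MLEs, although the Admixture Model has only one. For $K=2$ and unknown $r$, any finite number of MLEs occurs. If $K$ and the number of chromosomes may be chosen freely, the set of MLEs can be homeomorphic to any nonempty compact real algebraic set. With $K$ part of the input, the likelihood ratio test between the two models is NP-hard to decide. Finally, for $K=4$ and unknown $r$, we construct regular marker panels on which data drawn from the model have, almost surely for large samples, at least any prescribed number of false local maxima.
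\end{abstract}

\noindent\textit{Keywords: Linkage Model, Admixture Model, Maximum Likelihood Estimator, Uniqueness, Real Zeros, NP-Hardness}

\section{Introduction}

In the Linkage Model of \cite{falush}, a chromosome is a mosaic of segments inherited from $K$ ancestral populations. The vector $q$ gives the expected share of each population. Segment boundaries occur at rate $r$, which is read as the age of the admixture. The value $r=\infty$ gives the Admixture Model, whose markers are independent. Throughout this paper, allele frequencies and genetic distances are known.

\cite{heinzel} develops large-sample theory for the maximum likelihood estimator (MLE) of $(q,r)$ and for the likelihood ratio test of $r=\infty$. Its starting point, Theorem~3 there, is that the \emph{limit} of the normalized log-likelihood has a single maximizer. That paper names uniqueness as one of the steps missing for diploid data, and it computes the MLE by random search.

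A statement about the limit leaves open what the likelihood of a given data set looks like. In the Admixture Model this is understood. The log-likelihood is concave, and a rank condition on the allele frequencies makes the MLE unique for every data set \citep{pr}. We ask how much of this survives linkage.

For known $r\in(0,\infty)$, it survives exactly when $K=2$. In that case the likelihood factors into real linear terms, as if the markers were independent, and this remains true after summing over all phasings of a polyploid genome. With a third population, or with unknown $r$, suitable data sets have any number of MLEs. When $K$ is unrestricted, the set of MLEs can have the topology of any nonempty compact real algebraic set, and the test is NP-hard to carry out. With four populations and unknown $r$, false local maxima can persist in large samples drawn from the model itself.

The closest earlier results concern phylogenetics. \cite{steel} showed that the maximum likelihood point on a tree need not be unique, and \cite{roch} gave a proof that finding the best tree is hard. \cite{dinh} proved that the likelihood of a single branch length is unimodal when certain polynomials have real zeros, and that it can have essentially any shape under the Kimura model. Our dichotomy is of the same kind. The difference is that a branch length enters one transition matrix, whereas $q$ enters all of them.

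Training general probabilistic automata is hard \citep{abe}, but there the transition probabilities are free parameters. False local maxima of a correctly specified limiting likelihood are known for Gaussian mixtures \citep{jin}, and local guarantees for fitting Hidden Markov Models are given by \cite{yang}. Our proof of real zeros follows the Lee--Yang strategy of composing operators that preserve a zero-free region; see \cite{borcea}. Our universality theorem is modelled on that of \cite{mnev}. We know of no earlier finite-sample uniqueness or hardness result for the Linkage Model.

We first define the models and state the results. We then work through a data set with four markers, and afterwards give the proofs.

\section{Models}

Let $\mathbb S^K$ be the simplex of probability vectors of length $K\ge2$. A \emph{panel} consists of markers $m=1,\dots,M$ with allele frequencies $p_{k,m}\in(0,1)$ in the populations $k=1,\dots,K$, and of distances $d_m\in(0,\infty]$ between markers $m-1$ and $m$. The value $d_m=\infty$ marks the start of a new chromosome. The panel has \emph{full rank} if $\mathbf 1$ and the vectors $p_{\cdot,m}$ span $\mathbb R^K$.

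\begin{definition}[Linkage Model and Admixture Model]
Let $q\in\mathbb S^K$ and $r\in[0,\infty]$. Put $\lambda_m=e^{-rd_m}$, with $\lambda_m=0$ whenever $d_m=\infty$. The hidden Markov chain $(Z_m)$ starts in $Z_1\sim q$ and has transition probabilities
\[
\mathbb P_{q,r}(Z_m=l\mid Z_{m-1}=k)=\lambda_m 1_{\{k=l\}}+(1-\lambda_m)q_l .
\]
Given the chain, the alleles $X_m\sim\mathrm{Bernoulli}(p_{Z_m,m})$ are independent. A haploid \emph{data set} is a panel together with observed values of $X_1,\dots,X_M$. We write $L(q,r)$ for its probability and call every global maximizer an MLE. The Admixture Model is the case $r=\infty$.
\end{definition}

On a panel of full rank, $\log L(\cdot,\infty)$ is strictly concave, so the Admixture Model has exactly one MLE.

\begin{remark}[Higher Ploidy]
An individual of ploidy $h$ carries $h$ independent copies $(Z^i,X^i)$ of the haploid model. For \emph{phased} data, all $X^i_m$ are observed. For \emph{unphased} data, only the genotypes $Y_m=\sum_{i=1}^hX^i_m$ are observed.
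\end{remark}

\begin{definition}[Statistical Test]
For a closed set $\Theta\subseteq\mathbb S^K\times[0,\infty]$, let
\[
\Lambda=2\log\frac{\max_{(q,r)\in\Theta}L(q,r)}{\max_{q\in\mathbb S^K}L(q,\infty)} .
\]
The test of \cite{heinzel} rejects the Admixture Model if $\Lambda$ exceeds a fixed positive critical value.
\end{definition}

\section{Main Results}

We begin with the case in which uniqueness needs no asymptotics.

\begin{theorem}[Real Zeros and Unique MLE]\label{th:real}
Let $K=2$ and fix $r\in[0,\infty]$. For every data set of any ploidy $h$, phased or unphased, the polynomial $t\mapsto L((t,1-t),r)$ has only real zeros. Consequently
\begin{equation}\label{eq:product}
L(q,r)=c\prod_{j=1}^{n}\big(q_1\tilde p_{1,j}+q_2\tilde p_{2,j}\big),\qquad q\in\mathbb S^2,
\end{equation}
where $n\le hM$, $c>0$ and $\tilde p_{k,j}\in(0,1)$ depend on the data and on $r$. If $r>0$ and $p_{1,m}\ne p_{2,m}$ for some $m$, then $\log L(\cdot,r)$ is strictly concave and the MLE of $q$ is unique.
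\end{theorem}

Thus every two-population likelihood is proportional to an Admixture Model likelihood with other allele frequencies. The next theorem shows that both $K=2$ and the knowledge of $r$ are needed.

\begin{theorem}[Any Number of MLEs]\label{th:many}
Let $J\ge1$ and $d\in(0,\infty)$. Each of the following occurs for some haploid data set of full rank with allele frequencies in $[1/4,3/4]$.
\begin{itemize}
\item[(a)] Given $K\ge3$ and $r\in(0,\infty)$, the function $L(\cdot,r)$ has exactly $J^{\lfloor(K-1)/2\rfloor}$ global maximizers, all in the interior of $\mathbb S^K$. There are at most $9KJ$ markers, at most two per chromosome, and all finite distances equal $d$.
\item[(b)] Given $K=3$ and $r\in(0,\infty)$, the function $L(\cdot,r)$ has at least $J$ global maximizers. All markers lie on one chromosome with equal spacing $d$.
\item[(c)] Given $K=2$ and $0<r_1<\dots<r_J<\infty$, the global maximizers of $L$ on $\mathbb S^2\times[0,\infty]$ are exactly the points $((1/2,1/2),r_j)$. There are at most two markers per chromosome.
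\end{itemize}
\end{theorem}

Parts (a) and (b) hold however weak the linkage $e^{-rd}>0$ is. For $J=2$, part (a) gives a number of MLEs that is exponential in the number of markers. With more populations, the MLEs need not even be isolated.

\begin{theorem}[Universality]\label{th:universal}
Let $V\subset\mathbb R^l$ be a nonempty compact set defined by polynomial equations, and let $r_*,d\in(0,\infty)$. There are $K$ and a haploid data set of full rank whose set of MLEs in $\mathbb S^K\times[0,\infty]$ is $W\times\{r_*\}$, where $W$ lies in the interior of $\mathbb S^K$ and an affine map sends $W$ homeomorphically onto $V$. The allele frequencies lie in $[1/4,3/4]$, each chromosome has at most two markers, and all finite distances equal $d$.
\end{theorem}

For example, the MLEs can form a sphere or a torus. The same $W$ is the set of MLEs when $r=r_*$ is known.

The denominator of $\Lambda$ is a concave maximization problem. For the numerator we have a computational lower bound.

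\begin{theorem}[Hardness of the Test]\label{th:hard}
Fix $0<r_{\rm lb}\le r_*<\infty$ and put $d=(\log2)/r_*$. For each $K$, let $\Lambda$ be defined by a closed set $\Theta$ with
\[
\big(\mathbb S^K\cap[K^{-4},1/2]^K\big)\times\{r_*\}\subseteq\Theta\subseteq\mathbb S^K\times[r_{\rm lb},\infty].
\]
The input consists of $K$ and a haploid data set on one chromosome with equal spacing $d$ and rational allele frequencies in $[1/4,3/4]$. It is NP-hard to distinguish inputs with $\Lambda\le1/K$ from inputs with $\Lambda\ge K$.
\end{theorem}

So far we have chosen the observations. In the last result they are drawn from the model, on an infinite panel that meets the conditions of \citet[Assumption~3.1]{heinzel}. We restate these.

\begin{assumption}[Regularity]\label{ass}\leavevmode
\begin{itemize}
\item[(A1)] The true parameter $(q^0,r^0)$ lies in $\Theta=\mathcal Q\times[r_{\rm lb},r_{\rm ub}]$, where $\mathcal Q=\mathbb S^K\cap[\kappa_q,\kappa_q']^K$, $0<\kappa_q<\kappa_q'<1$ and $0<r_{\rm lb}<r_{\rm ub}<\infty$.
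\item[(A2)] The allele frequencies are bounded away from $0$ and $1$.
\item[(A3)] A positive fraction of the windows of some fixed length contain $K-1$ markers whose frequency vectors form, together with $\mathbf 1$, a matrix with smallest singular value bounded away from $0$.
\item[(A4)] For a positive fraction of the markers, the covariance $\Delta_m$ of $p_{k,m-1}$ and $p_{k,m}$ under $k\sim q^0$ is bounded away from $0$.
\item[(A5)] The distances within chromosomes are bounded away from $0$ and $\infty$.
\item[(A6)] The number of chromosomes is fixed.
\end{itemize}
\end{assumption}

A periodic panel on one chromosome satisfies (A2)--(A6) if it has full rank and some $\Delta_m$ is nonzero.

\begin{theorem}[False Local Maxima]\label{th:local}
Let $K=4$, $q^0=(1/4,\dots,1/4)$, and let $(q^0,r^0)$ be an interior point of a set $\Theta$ as in (A1). Let $I_1,\dots,I_J\subset(r^0,r_{\rm ub})$ be disjoint closed intervals of positive length, and put $U_j=\mathcal Q\times I_j$. There are $\gamma>0$ and a periodic panel on one chromosome, satisfying Assumption~\ref{ass}, with the following property. For haploid data from $\mathbb P_{q^0,r^0}$, almost surely for all large $M$,
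\[
\max_{U_j}\log L\ \ge\ \max_{\partial U_j}\log L+\gamma M,\qquad j=1,\dots,J .
\]
In particular, $L$ has a local maximum in the interior of every $U_j$.
\end{theorem}

Interiors and boundaries are taken in the affine hull of the parameter space. The theorem is compatible with a unique global maximizer of the limit. It shows that Assumption~\ref{ass} does not make the limit unimodal.

\section{Application to a Small Data Set}

Four markers are enough to see the failure of uniqueness. Let $K=3$, and take two chromosomes with two markers each and $e^{-rd}=1/2$. Both markers of the first chromosome have frequencies $(0.58,0.10,0.38)$, and both markers of the second have frequencies $(0.10,0.58,0.38)$. All observed alleles equal $1$.

Put $t=q_1+q_2$, $a=q_1-q_2$ and $\phi(t)=0.1444-0.0008\,t(1-t)$. The probabilities of the two chromosomes are
\[
\phi(t)+0.0288\,a^2\pm a\,(0.1728-0.0096\,t).
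\]
Using $|a|\le1$ and $\phi\le0.1444$, their product satisfies
\[
L\le\phi(t)^2+a^2\,(0.0576\cdot0.1444+0.0288^2-0.1632^2)\le\phi(t)^2-0.017\,a^2,
\]
with equality at $a=0$. Hence there are exactly two MLEs, $(0,0,1)$ and $(1/2,1/2,0)$. The first describes an unadmixed member of population~3, and the second has no ancestry from that population at all. In the Admixture Model the likelihood is $((0.38-0.04t)^2-0.0576a^2)^2$, and only $(0,0,1)$ maximizes it.

The general constructions use the same device. Populations 1 and 2 appear in mirrored roles, which forces $q_1=q_2$. They then act as one population whose alleles are correlated along a segment.

\section{Proofs of the Main Results}

We first prove Theorem~\ref{th:real}. We then give two lemmas for building data sets and use them for the remaining theorems.

\subsection{Real Zeros}

We need Szeg\H{o}'s composition theorem \citep[Theorem~16.1]{marden} in the case of a half-plane.

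\begin{lemma}[Szeg\H{o}]\label{lem:szego}
Let $f(s)=\sum_{j=0}^h\binom hj a_js^j$ and $g(s)=\sum_{j=0}^h\binom hj b_js^j$ have degree $h$. If all zeros of $f$ lie in a closed half-plane $A$, then every zero of $\sum_{j=0}^h\binom hj a_jb_js^j$ equals $-\alpha\beta$ for some $\alpha\in A$ and some zero $\beta$ of $g$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:real}]
A phased likelihood is a product of haploid ones, so it suffices to treat unphased data of ploidy $h\ge1$. Write $q=(t,1-t)$ and $L(t)=L(q,r)$. The number $S_m$ of copies with $Z^i_m=1$ is a Markov chain. Let $b_m(j)$ be the probability of the observed genotype $y_m$ given $S_m=j$, and put
\[
f_m^-(s)=\mathbb E_{q,r}\Big[s^{S_m}\prod_{l<m}b_l(S_l)\Big],\qquad
f_m(s)=\mathbb E_{q,r}\Big[s^{S_m}\prod_{l\le m}b_l(S_l)\Big].
\]
Then $L(t)=f_M(1)$. The coefficients of $f_m^-$ and $f_m$ are polynomials in $t$, so they and the forward recursion extend to complex $t$.

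Fix $t$ in the open upper half-plane $\mathbb H$. Let $\mathcal P$ be the set of polynomials of degree exactly $h$ with all zeros in $\mathbb H$. The map $\pi\mapsto1-1/\pi$ is a bijection of $\mathbb H$. Hence $\mathcal P$ consists of the polynomials
\begin{equation}\label{eq:P}
c\prod_{i=1}^h(1-\pi_i+\pi_is),\qquad c\ne0,\quad\pi_1,\dots,\pi_h\in\mathbb H .
\end{equation}
In particular $f_1^-(s)=(1-t+ts)^h$ is in $\mathcal P$. We show that both steps of the recursion preserve $\mathcal P$.

\emph{Emission.} We obtain $f_m$ from $f_m^-$ by multiplying the coefficient of $s^j$ by $b_m(j)>0$. Write $p_k=p_{k,m}$. Since $b_m(j)$ is the coefficient of $u^{y_m}$ in $(1-p_1+p_1u)^j(1-p_2+p_2u)^{h-j}$, the binomial theorem gives
\[
\sum_{j=0}^h\binom hj b_m(j)s^j=\binom h{y_m}(p_2+p_1s)^{y_m}\big(1-p_2+(1-p_1)s\big)^{h-y_m}.
\]
This polynomial has degree $h$ and only negative zeros. If $f_m^-\in\mathcal P$, its zeros lie in $\{\operatorname{Im}s\ge\delta\}$ for some $\delta>0$. Lemma~\ref{lem:szego} then gives $f_m\in\mathcal P$.

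\emph{Transition.} For $\pi\in\mathbb C$, put $\pi'=\lambda_{m+1}\pi+(1-\lambda_{m+1})t$ and $\psi_\pi(s)=1-\pi'+\pi's$. The copies move independently, so $f_{m+1}^-$ is the image of $f_m$ under the linear map $s^j\mapsto\psi_1^j\psi_0^{h-j}$. This map sends \eqref{eq:P} to
\[
c\prod_{i=1}^h\big((1-\pi_i)\psi_0+\pi_i\psi_1\big)=c\prod_{i=1}^h(1-\pi_i'+\pi_i's).
\]
Each $\pi_i'$ lies in $\mathbb H$ by convexity, so $f_{m+1}^-\in\mathcal P$.

By induction $f_M\in\mathcal P$, and so $L(t)=f_M(1)\ne0$. As $L$ has real coefficients, all its zeros $\zeta_1,\dots,\zeta_n$ are real. Its degree $n$ is at most $hM$. Since $L>0$ on $[0,1]$, no zero lies in this interval. On $[0,1]$ we therefore have $|t-\zeta_j|=t|1-\zeta_j|+(1-t)|\zeta_j|$, which gives \eqref{eq:product} after rescaling. Moreover
\[
(\log L)''(t)=-\sum_{j=1}^n(t-\zeta_j)^{-2}.
\]

It remains to show that $L$ is not constant if $r>0$ and $p_{1,m}\neq p_{2,m}$ for some $m$. For haploid data $x$, we have
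\[
L(1/2)=\mathbb E\exp\sum_m\log\mathbb P(X_m=x_m\mid Z_m).
\]
Each $Z_m$ is uniform and every path has positive probability. The sum is therefore not constant, and its mean is $\frac12\log(L(0)L(1))$. Jensen's inequality gives $L(1/2)>\sqrt{L(0)L(1)}$. An unphased likelihood is a sum, over phasings, of products of haploid likelihoods. All summands agree at $t=0$, and all agree at $t=1$. So the same strict inequality holds, and $L$ is not constant.
\end{proof}

\subsection{Building Data Sets}

Split the populations into $n$ classes. Each class $i$ is either a single population or a pair of \emph{twins} $i+$ and $i-$. Let $t_i$ be the total ancestry of class $i$, so that $t\in\mathbb S^n$. Put $a_i=q_{i+}-q_{i-}$ for twins and $a_i=0$ otherwise. We write $q(t)$ for the ancestry with class totals $t$ and $a=0$.

We identify $x\in\mathbb R^n$ with the function $x(t)=\langle t,x\rangle$. Every affine function on $\mathbb S^n$ has this form. If $\sigma\in\mathbb R^n$ vanishes on single classes, then $[x,\sigma]$ denotes a marker with frequency $(x_i\pm\sigma_i)/2$ in population $i\pm$, and $x_i/2$ in a single class $i$.

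\begin{definition}[Factor]
A \emph{factor} with distance $d\in(0,\infty)$ is a function
\[
\phi(t,r)=\lambda\,z(t)+(1-\lambda)\,x(t)\,y(t),\qquad\lambda=e^{-rd},
\]
where $x,y,z\in[0.99,1.01]^n$ and $z_i=x_iy_i$ for every single class $i$.
\end{definition}

On twin classes, $z$ can be chosen independently of $x$ and $y$. This freedom drives the constructions.

\begin{lemma}[Realization]\label{lem:real}
Let $F$ be a product of $N$ factors. There is a haploid data set with $M\le8N+K$ markers such that, for all $q\in\mathbb S^K$ and $r\in[0,\infty]$,
\[
2^ML(q,r)\le F(t,r)^2,\quad\text{with equality if and only if }q=q(t).
\]
Its chromosomes have at most two markers, its finite distances are those of the factors, and its frequencies lie in $[1/4,3/4]$. It has full rank if $\mathbf 1$ and the vectors $x$ of the factors span $\mathbb R^n$.
\end{lemma}

\begin{proof}
All observed alleles will equal $1$. Fix a factor. Put $\sigma_i=1/4$ and $\tau_i=4(z_i-x_iy_i)$ on twin classes, and $\sigma_i=\tau_i=0$ on single classes. Then $z_i=x_iy_i+\sigma_i\tau_i$ and $|\tau_i|\le1/8$. Let $A=\langle a,\sigma\rangle$ and $B=\langle a,\tau\rangle$. Four times the probability of a chromosome with markers $[x,\sigma]$ and $[y,\tau]$ at distance $d$ is
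\[
\lambda\sum_i\big(t_iz_i+a_i(x_i\tau_i+y_i\sigma_i)\big)+(1-\lambda)(x(t)+A)(y(t)+B).
\]
This equals $\phi+(1-\lambda)AB+R$, where $R$ changes sign when $(\sigma,\tau)$ is replaced by $(-\sigma,-\tau)$.

We take this chromosome, its mirror image with markers $[x,-\sigma]$ and $[y,-\tau]$, and the four one-marker chromosomes $[\mathbf 1,\pm2\sigma]$ and $[\mathbf 1,\pm2\tau]$. The probability of these eight markers, multiplied by $2^8$, is
\begin{align*}
&\big((\phi+(1-\lambda)AB)^2-R^2\big)(1-4A^2)(1-4B^2)\\
&\qquad\le\phi^2\exp\big(2|AB|/\phi-4A^2-4B^2\big)\le\phi^2,
\end{align*}
because $\phi\ge0.98$. Equality holds if $a=0$.

We do this for every factor. For every twin class $i$, we also add the one-marker chromosomes $[\mathbf 1,\pm e_i/2]$, where $e_i$ is the unit vector. They multiply $2^ML$ by $1-a_i^2/4$, so the inequality is strict if $a\ne0$.

The frequency vectors of these last markers differ by a nonzero multiple of $e_{i+}-e_{i-}$. Those of $[x,\sigma]$ and $[x,-\sigma]$ add up to the vector with value $x_i$ throughout class $i$. This proves the claim about the rank.
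\end{proof}

\begin{lemma}[Joining Chromosomes]\label{lem:join}
Consider a haploid data set with $C$ chromosomes of at most two markers each and frequencies in $[1/4,3/4]$. Let $L^D$ be its likelihood after every infinite distance is replaced by $D<\infty$. Then, for all $q$ and $r$,
\[
|\log L^D(q,r)-\log L(q,r)|\le8Ce^{-rD}.
\]
\end{lemma}

\begin{proof}
Fix a former chromosome, and let $P_\pi$ be the probability of its alleles if its first hidden state has law $\pi$. Depending on the number of markers, $P_\pi$ lies in $[1/4,3/4]$ for all $\pi$ or in $[1/16,9/16]$ for all $\pi$. After joining, the conditional probability of these alleles given all earlier ones is $e^{-rD}P_\pi+(1-e^{-rD})P_q$ for some $\pi$. It differs from $P_q$ by at most $e^{-rD}/2$. The logarithm is $16$-Lipschitz on $[1/16,1]$, and summing over the chromosomes gives the claim.
\end{proof}

\begin{remark}[Equal Spacing]\label{rem:equal}
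The transition matrices for distances $d'$ and $d''$ multiply to the matrix for $d'+d''$. Inserting a marker with frequency $1/2$ in all populations therefore leaves $2^ML$ unchanged. If all distances are integer multiples of $d$, we can make them all equal to $d$ in this way.
\end{remark}

\subsection{Any Number of MLEs}

\begin{proof}[Proof of Theorem~\ref{th:many}(a)]
Let $\nu=\lfloor(K-1)/2\rfloor$. Take twin classes $1,\dots,\nu$, followed by one single class if $K$ is odd and two if $K$ is even. Put $\lambda=e^{-rd}\in(0,1)$. For $i\le\nu$, the choice $x=1+\eta t_i$, $y=1+\eta't_i$, $z=1+\zeta t_i$ gives
\[
\phi=1+\big(\lambda\zeta+(1-\lambda)(\eta+\eta')\big)t_i+(1-\lambda)\eta\eta't_i^2 .
\]
Hence, at the given $r$, every polynomial $1+\alpha t_i+\beta t_i^2$ with sufficiently small real $\alpha,\beta$ is a factor. Indeed, we can take
\begin{equation}\label{eq:eta}
\eta=\sqrt{\frac{|\beta|}{1-\lambda}},\qquad\eta'=\operatorname{sgn}(\beta)\,\eta,\qquad\zeta=\frac{\alpha-(1-\lambda)(\eta+\eta')}{\lambda}.
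\end{equation}

Fix $0<s_1<\dots<s_J<1/K$ and let
\[
G(s)=1-\varepsilon\prod_{j=1}^J(s-s_j)^2 .
\]
As $\varepsilon\downarrow0$, all $2J$ complex zeros of $G$ tend to infinity. Pair each nonreal zero with its conjugate, and pair the real zeros among themselves. For small $\varepsilon>0$, this writes $G(s)/G(0)$ as a product of $J$ real quadratics $1+\alpha s+\beta s^2$ with $\beta\ne0$ and with $\alpha,\beta$ as small as we wish. Also $G>0$ on $[0,1]$. So $F=\prod_{i\le\nu}G(t_i)/G(0)^\nu$ is a product of $\nu J$ factors.

If $K$ is even, we multiply $F$ by the two factors with $y=1$ and $x=z=1\pm(t_n-1/K)/100$. Their product is $1-10^{-4}(t_n-1/K)^2$.

Now $F$ is maximal exactly if $t_i\in\{s_1,\dots,s_J\}$ for all $i\le\nu$ and, for even $K$, $t_n=1/K$. The remaining coordinate is then determined and positive. By Lemma~\ref{lem:real}, there are exactly $J^\nu$ MLEs, and $M\le8(\nu J+2)+K\le9KJ$. The panel has full rank because $\eta\ne0$.
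\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:many}(b)]
Joining the chromosomes perturbs the heights of the $J$ maxima, and we restore the tie by a fixed point argument.

Keep the notation of (a) with $K=3$. Take $\varepsilon$ so small that the zeros of $G$ are simple and all coefficients of the factors lie in $(0.99,1.01)$. For $c\in[-\delta,\delta]^J$, let $G_c$ be $G$ plus the polynomial of degree less than $J$ that has value $c_j$ at $s_j$. For small $\delta$, the factorization of $G_c/G_c(0)$ and the numbers \eqref{eq:eta} depend continuously on $c$. Hence so does the data set from Lemma~\ref{lem:real}.

Choose disjoint closed intervals $T_j\subset[0,1]$ with $s_j$ in the interior of $T_j$. On $T_j$ we have $G(s)\le1-\rho(s-s_j)^2$ for some $\rho>0$, and $G_c(s)-G(s)=c_j+O(\delta|s-s_j|)$. Therefore
\[
\max_{T_j}G_c=1+c_j+O(\delta^2).
\]
On the rest of $[0,1]$, $G_c$ is bounded by a constant less than $1$ if $\delta$ is small.

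Join the chromosomes with a gap $D$ that is a multiple of $d$, and put
\[
W_c(q)=G_c(0)\big(2^ML_c^D(q,r)\big)^{1/2},\qquad\Phi_j(c)=\max_{q:\,t_1\in T_j}W_c(q)-1 .
\]
Choose first $\delta$ small and then $D$ large. By Lemmas~\ref{lem:real} and~\ref{lem:join}, we have $|\Phi_j(c)-c_j|\le\delta$ for all $c$ and $j$, and $W_c(q)<1$ whenever $t_1\notin\bigcup_jT_j$. The continuous map $c\mapsto c-\Phi(c)$ sends the cube into itself. By Brouwer's theorem, $\Phi(c)=0$ for some $c$. For this $c$, each of the $J$ sets $\{t_1\in T_j\}$ contains a global maximizer. Remark~\ref{rem:equal} gives equal spacing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:many}(c)]
Take one twin class, so that $t=1$ and $q(t)=(1/2,1/2)$. Put $\lambda=e^{-rd}\in[0,1]$ and $\mu_j=e^{-r_jd}$. The factor with $x=y=1$, $z=1+\varepsilon c_i$ and distance $id$ equals $1+\varepsilon c_i\lambda^i$. Fix $c_{2J}=-1$, and for $c=(c_0,\dots,c_{2J-1})$ define
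\[
g_{\varepsilon,c}(\lambda)=c_0+\varepsilon^{-1}\sum_{i=1}^{2J}\log(1+\varepsilon c_i\lambda^i).
\]
This extends smoothly to $\varepsilon=0$, where it equals $\sum_{i=0}^{2J}c_i\lambda^i$. Consider the $2J$ equations
\[
g_{\varepsilon,c}(\mu_j)=g_{\varepsilon,c}'(\mu_j)=0,\qquad j=1,\dots,J .
\]
At $\varepsilon=0$ they are solved by the coefficients of $g_0=-\prod_j(\lambda-\mu_j)^2$. Their Jacobian in $c$ is then the matrix of Hermite interpolation at distinct points, which is invertible.

The implicit function theorem gives solutions $c(\varepsilon)$ with $g_{\varepsilon,c(\varepsilon)}\to g_0$ in $C^2[0,1]$. For small $\varepsilon>0$, this function is strictly concave on fixed neighbourhoods of the $\mu_j$ and negative outside them. So its maximizers are exactly $\mu_1,\dots,\mu_J$. Now apply Lemma~\ref{lem:real} to $F=\prod_{i=1}^{2J}(1+\varepsilon c_i\lambda^i)$.
\end{proof}

\subsection{Universality}

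\begin{proof}[Proof of Theorem~\ref{th:universal}]
Let $V$ be defined by finitely many polynomials of degree at most $b$, where $b\ge1$. Map $v\in V$ to the vector of its monomials $u_\alpha=v^\alpha$, $1\le|\alpha|\le b$, and let $n-1$ be their number. The image is compact, and a coordinate projection sends it homeomorphically onto $V$. It is cut out by the equations $u_\alpha u_{e_i}=u_{\alpha+e_i}$ for $1\le|\alpha|<b$ and by the original equations, which are affine in $u$.

An affine change of coordinates turns the image into a set $V'$ in the interior of $\mathbb S^n$. This set is defined by finitely many equations of the form
\[
f_1(t)f_2(t)=f_3(t),\qquad f_1,f_2,f_3\text{ affine}.
\]
We add the trivial equations $1\cdot1=1$ and $t_i\cdot1=t_i$ for all $i$.

Take $n$ twin classes, and put $\lambda=e^{-rd}$ and $\lambda_*=e^{-r_*d}$. For each equation and all signs $s_1,s_2\in\{\pm1\}$, let
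\begin{gather*}
x=1+s_1\varepsilon f_1,\qquad y=1+s_2\varepsilon f_2,\\
z=1-\frac{1-\lambda_*}{\lambda_*}\big(s_1\varepsilon f_1+s_2\varepsilon f_2+s_1s_2\varepsilon^2f_3\big).
\end{gather*}
For small $\varepsilon>0$ this defines a factor, namely
\[
1+\varepsilon\Big(1-\frac\lambda{\lambda_*}\Big)(s_1f_1+s_2f_2)+s_1s_2\varepsilon^2\Big((1-\lambda)f_1f_2-\frac{\lambda(1-\lambda_*)}{\lambda_*}f_3\Big).
\]
The four factors of one equation are positive and sum to $4$. Their product is thus at most $1$, with equality exactly if all four equal $1$. For the equation $1\cdot1=1$, this happens exactly if $\lambda=\lambda_*$. Given $\lambda=\lambda_*$, it happens for any other equation exactly if $f_1(t)f_2(t)=f_3(t)$.

Since $V'$ is nonempty, the product $F$ of all factors has maximum $1$, attained exactly on $V'\times\{r_*\}$. Lemma~\ref{lem:real} gives the claim with $W=\{q(t):t\in V'\}$. The equations $t_i\cdot1=t_i$ ensure full rank.
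\end{proof}

\subsection{Hardness of the Test}

For a graph with vertices $1,\dots,n$ and edge set $E$, let $Q(t)=2\sum_{\{i,j\}\in E}t_it_j$. The theorem of \cite{motzkin} states that $\max_{\mathbb S^n}Q=1-1/\omega$, where $\omega$ is the size of a largest clique. Given a graph and an integer $1\le k<n$, it is NP-hard to decide whether $\omega>k$ \citep{karp}.

\begin{proof}[Proof of Theorem~\ref{th:hard}]
By adding isolated vertices, we may assume that $n$ is large and that vertex $n$ is isolated. Take $n$ twin classes, so that $K=2n$. Put $b=1-1/k$, $\varepsilon=n^{-4}$ and $\lambda=e^{-rd}$. Then $r=r_*$ corresponds to $\lambda=1/2$.

For each edge $\{i,j\}$ and each sign $s$, take the factor with distance $d$ and
\[
x=1+s\varepsilon t_i,\qquad y=1+s\varepsilon t_j,\qquad z=1-s\varepsilon(t_i+t_j).
\]
The product over both signs is
\[
\big(1+\varepsilon^2(1-\lambda)t_it_j\big)^2-\varepsilon^2(1-2\lambda)^2(t_i+t_j)^2 .
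\]
Add the three factors $1-4b\varepsilon^2\lambda$, $1+8b\varepsilon^2\lambda^2$ and $1-4b\varepsilon^2\lambda^3$, which have $x=y=1$ and distances $d$, $2d$ and $3d$. The product $F_0$ of all these factors satisfies $\log F_0=\varepsilon^2H+O(n^2\varepsilon^4)$, uniformly in $t$ and $\lambda$, where
\[
H(t,\lambda)=(1-\lambda)Q(t)-(1-2\lambda)^2\sum_{\{i,j\}\in E}(t_i+t_j)^2-4b\lambda(1-\lambda)^2 .
\]
The sum is at least $2Q(t)$. Moreover
\[
1-\lambda-2(1-2\lambda)^2\le(1-\lambda)\big(1-(1-2\lambda)^2\big)=4\lambda(1-\lambda)^2 .
\]
It follows that
\begin{equation}\label{eq:H}
H(t,\lambda)\le4\lambda(1-\lambda)^2\,(Q(t)-b),\quad\text{with equality at }\lambda=1/2 .
\end{equation}

Apply Lemma~\ref{lem:real} to $F=F_0^{\,n^{12}}$. This gives $C=O(n^{14})$ chromosomes, whose frequencies are rationals of $O(\log n)$ bits. Join them with a gap $D=O(\log n)$ that is a multiple of $d$ and satisfies $8Ce^{-r_{\rm lb}D}\le n^{-2}$. Then equalize the spacing by Remark~\ref{rem:equal}. The construction takes polynomial time. Uniformly on $\mathbb S^K\times[r_{\rm lb},\infty]$, the resulting likelihood satisfies
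\[
\log\big(2^ML(q,r)\big)\le2n^4H(t,\lambda)+O(n^{-2}),
\]
and the two sides differ by $O(n^{-2})$ if $q=q(t)$.

By \eqref{eq:H} we have $H(t,0)\le0$, and $H(e_n,0)=0$ because vertex $n$ is isolated. Hence $\max_q\log(2^ML(q,\infty))=O(n^{-2})$.

If $\omega\le k$, then $Q\le b$, and so $H\le0$ everywhere by \eqref{eq:H}. Thus $\Lambda\le O(n^{-2})\le1/K$.

If $\omega>k$, let $t^*$ be uniform on a clique of size $k+1$, and put $t=(1-K^{-3})t^*+K^{-3}\mathbf 1/n$. Then $(q(t),r_*)\in\Theta$, and
\[
Q(t)-b\ge Q(t^*)-2K^{-3}-b=\frac1{k(k+1)}-\frac1{4n^3}\ge\frac1{2n^2}.
\]
So $H(t,1/2)\ge1/(4n^2)$, and $\Lambda\ge n^2-O(n^{-2})\ge K$.
\end{proof}

\subsection{False Local Maxima}

We use strongly informative markers to confine the likelihood to a curve through the true parameter. Weakly informative markers then shape it along this curve.

\begin{proof}[Proof of Theorem~\ref{th:local}]
Take two twin classes and write $\theta=(q,r)$, $v=t_1-t_2$ and $w=e^{-2(r-r^0)}$. At $\theta^0=(q^0,r^0)$ we have $a=0$, $v=0$ and $w=1$. Choose $\beta\ge1$ so large that, along the whole curve
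\[
\Gamma=\{\theta:\ a=0,\ w(1+\beta v)=1,\ r_{\rm lb}\le r\le r_{\rm ub}\},
\]
the ancestry $q$ lies in the interior of $\mathcal Q$.

\emph{Step 1: The target shape.} By interpolation, there is a polynomial $f(w)=\sum_lf_lw^l$ that, as a function of $r$, is smaller at the midpoint of each $I_j$ than at both endpoints of $I_j$. Rescale it so that $\sum_l|f_l|\le1$. For $0<w<1$,
\[
\frac{1+f(w)}{(1-w)^2}=\sum_{i\ge0}b_iw^i,\qquad b_i=i+1+\sum_{l\le i}f_l\,(i-l+1)\ge0 .
\]
We have $w<1$ on every $I_j$. So for some large $N$, the function
\begin{equation}\label{eq:shape}
(1-w)^2\sum_{i=0}^Nb_iw^i
\end{equation}
is also smaller at the midpoint of each $I_j$ than at both endpoints.

\emph{Step 2: One period.} Let $\sigma=(1/2,1/2)$. By the \emph{pair} $(\tau,d)$ we mean a chromosome with markers $[\mathbf 1,\sigma]$ and $[\mathbf 1,\tau]$ at distance $d$. With $\xi_m=2X_m-1$, $A=\langle a,\sigma\rangle$ and $B=\langle a,\tau\rangle$, its law is
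\begin{equation}\label{eq:pair}
4\,\mathbb P_\theta(\xi_1,\xi_2)=1+\xi_1A+\xi_2B+\xi_1\xi_2\Big(\tfrac12e^{-rd}\langle t,\tau\rangle+(1-e^{-rd})AB\Big).
\end{equation}
For small $\varepsilon>0$, the following $N+5$ chromosomes have frequencies in $[1/4,3/4]$:
\begin{itemize}
\item[(i)] the single markers $[\mathbf 1,e_1/2]$ and $[\mathbf 1,e_2/2]$;
\item[(ii)] the pair with $d=2$ and $\tau=(1+\beta,1-\beta)/(4\beta)$;
\item[(iii)] for $i=0,\dots,N$, the pair with $d=i+2$ and $\tau=2\varepsilon\beta\sqrt{2b_i}\,e^{r^0(i+2)}(1,-1)$;
\item[(iv)] the single marker $[(1+\varepsilon^2,1-\varepsilon^2),0]$.
\end{itemize}
Let $\mathcal K_\varepsilon(\theta)=\mathbb E_{\theta^0}\log(L(\theta^0)/L(\theta))$ be the Kullback--Leibler divergence for these chromosomes. We split it by the chain rule.

Let $\mathcal K_0$ be the contribution of (i), (ii) and the first markers in (iii). It is continuous, nonnegative and independent of $\varepsilon$. By (i), $\mathcal K_0(\theta)=0$ forces $a=0$. Given $a=0$, the first markers in (iii) contribute nothing, and by \eqref{eq:pair} the pair (ii) has its true law exactly if $w(1+\beta v)=1$. So the zero set of $\mathcal K_0$ in $\Theta$ is $\Gamma$.

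In the $i$-th pair of (iii), the conditional mean of $\xi_2$ given $\xi_1$ is $\varepsilon\mu_i(\theta,\xi_1)$. By \eqref{eq:pair} and $|A|\le1/2$, the function $\mu_i$ is continuous, independent of $\varepsilon$, and zero at $\theta^0$. The second marker therefore contributes the average of $-\frac12\log(1-\varepsilon^2\mu_i^2)$ over $\xi_1=\pm1$. The marker (iv) contributes $O(\varepsilon^4)$. Hence, uniformly on $\Theta$,
\[
\mathcal K_\varepsilon=\mathcal K_0+\varepsilon^2\Psi+O(\varepsilon^4),\qquad\Psi(\theta)=\frac14\sum_{i=0}^N\sum_{\xi_1=\pm1}\mu_i(\theta,\xi_1)^2 .
\]
If $a=0$, then $\mu_i^2=2b_i\beta^2v^2w^{i+2}$. On $\Gamma$ we have $\beta vw=1-w$, so that $\Psi$ equals \eqref{eq:shape} there.

\emph{Step 3: Barriers.} Let $\theta_j\in\Gamma$ be the point whose $r$ is the midpoint of $I_j$. The set $\Gamma\cap\partial U_j$ consists of the two points whose $r$ is an endpoint of $I_j$. By Step~1, there is $\delta>0$ such that $\Psi\ge\Psi(\theta_j)+\delta$ on an open neighbourhood of these two points. On the compact remainder of $\partial U_j$, the function $\mathcal K_0$ has a positive minimum. Since $\mathcal K_\varepsilon(\theta_j)=\varepsilon^2\Psi(\theta_j)+O(\varepsilon^4)$, we can fix $\varepsilon>0$ and $\gamma_0>0$ with
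\begin{equation}\label{eq:barrier}
\min_{\partial U_j}\mathcal K_\varepsilon\ge\mathcal K_\varepsilon(\theta_j)+3\gamma_0,\qquad j=1,\dots,J .
\end{equation}

\emph{Step 4: The periodic panel.} Repeat the chromosomes (i)--(iv) periodically and join them with gap $D$. The panel has full rank by (i) and (iv), and the pair (ii) has $\Delta_m=1/(32\beta)\ne0$. So Assumption~\ref{ass} holds.

Every $Z_m$ has law $q^0$, so joining does not change the law of any single former chromosome. The hidden states and alleles of successive periods form an irreducible homogeneous Markov chain on a finite set. By the ergodic theorem, the empirical law of each of the $N+5$ chromosome types converges almost surely to its true law.

Let $n_M$ be the number of complete periods among the first $M$ markers. An incomplete period changes $\log L$ by $O(1)$, because every conditional allele probability is at least $1/4$. With Lemma~\ref{lem:join}, we obtain almost surely
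\[
\limsup_{M\to\infty}\ \sup_{\theta\in\Theta}\Big|\frac1{n_M}\log\frac{L(\theta^0)}{L(\theta)}-\mathcal K_\varepsilon(\theta)\Big|\le16(N+5)e^{-r_{\rm lb}D}.
\]
Choose $D$ so that the right side is less than $\gamma_0$. By \eqref{eq:barrier}, for all large $M$ and all $j$,
\[
\log L(\theta_j)\ge\max_{\partial U_j}\log L+\gamma_0n_M .
\]
Since $n_M/M$ has a positive limit, the theorem follows.
\end{proof}

\section{Discussion}

For known $r\in(0,\infty)$, the MLE is unique for all data sets of full rank if and only if $K=2$. For two populations, Theorem~\ref{th:real} also simplifies computation. At each $r$, the ancestry solves a concave problem in one variable, with or without phase. Fitting many individuals with a common $r$ therefore reduces to a search over $r$ alone. Theorem~\ref{th:many}(c) shows that this last search can meet many maxima.

For $h=1$, the proof of real zeros uses nothing about the emission probabilities except that they are positive. The Hidden Markov Models for inbreeding of \cite{leutenegger} and for relatedness of \cite{taylor} have the same two-state transition matrix. So, for positive emission probabilities and a fixed switching rate, their likelihoods are log-concave in the inbreeding and relatedness coefficients.

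For more populations, linkage can destroy a uniqueness that the Admixture Model has for the same data. Theorem~\ref{th:hard} shows that, unless $\mathrm P=\mathrm{NP}$, no algorithm decides the test on all inputs in time polynomial in the size of the input, including $K$. It makes no claim about a fixed $K$. Our panels are also constructed for the purpose. They limit what general theorems can say, but do not tell us how often several maxima occur on panels used in practice.

Two questions remain open. We do not know whether the exponent $\lfloor(K-1)/2\rfloor$ in Theorem~\ref{th:many}(a) is the largest possible. We also do not know whether the false local maxima of Theorem~\ref{th:local} can occur when the true $r$ is known.

\begin{thebibliography}{99}
\small

\bibitem[Abe and Warmuth(1992)]{abe}
N.~Abe and M.~K. Warmuth. On the computational complexity of approximating distributions by probabilistic automata. \emph{Machine Learning}, 9:205--260, 1992.

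\bibitem[Borcea and Br\"and\'en(2009)]{borcea}
J.~Borcea and P.~Br\"and\'en. The Lee--Yang and P\'olya--Schur programs. I. Linear operators preserving stability. \emph{Inventiones Mathematicae}, 177:541--569, 2009.

\bibitem[Dinh and Matsen(2017)]{dinh}
V.~Dinh and F.~A. Matsen IV. The shape of the one-dimensional phylogenetic likelihood function. \emph{Annals of Applied Probability}, 27, 2017. arXiv:1507.03647.

\bibitem[Falush et~al.(2003)]{falush}
D.~Falush, M.~Stephens, and J.~K. Pritchard. Inference of population structure using multilocus genotype data: linked loci and correlated allele frequencies. \emph{Genetics}, 164:1567--1587, 2003.

\bibitem[Heinzel(2025)]{heinzel}
C.~S. Heinzel. Statistical test to compare the Linkage Model and the Admixture Model based on central limit results. arXiv:2509.12734, 2025.

\bibitem[Jin et~al.(2016)]{jin}
C.~Jin, Y.~Zhang, S.~Balakrishnan, M.~J. Wainwright, and M.~I. Jordan. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. \emph{Advances in Neural Information Processing Systems}, 29, 2016.

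\bibitem[Karp(1972)]{karp}
R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem[Leutenegger et~al.(2003)]{leutenegger}
A.-L. Leutenegger, B.~Prum, E.~G\'enin, C.~Verny, A.~Lemainque, F.~Clerget-Darpoux, and E.~A. Thompson. Estimation of the inbreeding coefficient through use of genomic data. \emph{American Journal of Human Genetics}, 73:516--523, 2003.

\bibitem[Marden(1966)]{marden}
M.~Marden. \emph{Geometry of Polynomials}. American Mathematical Society, second edition, 1966.

\bibitem[Mn\"ev(1988)]{mnev}
N.~E. Mn\"ev. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In \emph{Topology and Geometry: Rohlin Seminar}, Lecture Notes in Mathematics 1346, pages 527--543. Springer, 1988.

\bibitem[Motzkin and Straus(1965)]{motzkin}
T.~S. Motzkin and E.~G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canadian Journal of Mathematics}, 17:533--540, 1965.

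\bibitem[Pfaffelhuber and Rohde(2022)]{pr}
P.~Pfaffelhuber and A.~Rohde. A central limit theorem concerning uncertainty in estimates of individual admixture. \emph{Theoretical Population Biology}, 148:28--39, 2022.

\bibitem[Roch(2006)]{roch}
S.~Roch. A short proof that phylogenetic tree reconstruction by maximum likelihood is hard. \emph{IEEE/ACM Transactions on Computational Biology and Bioinformatics}, 3:92--94, 2006.

\bibitem[Steel(1994)]{steel}
M.~Steel. The maximum likelihood point for a phylogenetic tree is not unique. \emph{Systematic Biology}, 43:560--564, 1994.

\bibitem[Taylor et~al.(2019)]{taylor}
A.~R. Taylor, P.~E. Jacob, D.~E. Neafsey, and C.~O. Buckee. Estimating relatedness between malaria parasites. \emph{Genetics}, 212:1337--1351, 2019.

\bibitem[Yang et~al.(2017)]{yang}
F.~Yang, S.~Balakrishnan, and M.~J. Wainwright. Statistical and computational guarantees for the Baum--Welch algorithm. \emph{Journal of Machine Learning Research}, 18, 2017. arXiv:1512.08269.

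\end{thebibliography}

\end{document}
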